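# The Worst-Case Efficiency of Score Tests with an Inequality Constrained Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local alternatives, a score test of $k$ nonnegative parameters reduces to a test on a normal vector with nonnegative mean and known covariance matrix $G$. We determine how far the usual one-sided tests can be from optimal in this Gaussian problem when $G$ is arbitrary. Tests are compared by their separation, the smallest noncentrality that guarantees a fixed power at a fixed level. Let $\delta$ be the null mean of the $\bar\chi^2$ statistic. The $\bar\chi^2$ test has separation at most of order $\delta^{1/2}$. We show that no MinP test combining it with polynomially many $t$ statistics improves on this order by more than powers of $\log k$. Our main result is that every test has separation at least of order $\{\delta/\log(ek/\delta)\}^{1/3}$, and that for certain grouped covariance matrices a MinP test with two $p$-values attains this bound. Consequently, the worst-case ratio, over all $G$, of the sample size needed by the $\bar\chi^2$ test to that needed by the best test has exact order $k^{1/6}$. The main lower bounds follow from a minimum principle for power functions and use no prior distribution. We discuss linear regression, ARCH and random coefficient models.

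## 1. Introduction

The score test of Rao (1948) is convenient when parameters are subject to inequality constraints, because only the null model has to be fitted. Its standard one-sided version projects the score onto the parameter space and refers the squared length of the projection to a $\bar\chi^2$ distribution; see Kudô (1963), Gouriéroux, Holly and Monfort (1982), Silvapulle and Silvapulle (1995) and Andrews (2001). Building on Lu (2016), Cavaliere, Lu, Rahbek and Yang (2021), henceforth CLRY, proposed MinP score tests. These take the minimum of the $p$-values of the individual scores and, optionally, that of the $\bar\chi^2$ test or a joint $t$ test.

For correlated scores, the case for these tests rests largely on admissibility (Andrews, 1996; CLRY) and on simulations. Neither tells us how many observations a test may waste relative to the best one. This paper answers that question in the worst case over covariance matrices $G$. We work in the Gaussian limit experiment with $G$ known, fix the level and the required power, and measure alternatives by their noncentrality. The smallest noncentrality at which a test guarantees the required power is its *separation*. Ratios of separations are ratios of sample sizes.

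Let $\delta$ be the null mean of the $\bar\chi^2$ statistic. Up to logarithmic factors in the number $k$ of constrained parameters, we obtain three results.

1. For every $G$, the $\bar\chi^2$ test has separation $\delta^{1/2}$, and none of the MinP tests of CLRY does better.
2. For every $G$, no test at all has separation below $\delta^{1/3}$.
3. The rate $\delta^{1/3}$ is attained for covariance matrices with a simple group structure.

The second and third results match up to constants, including the logarithm. They lead to the exact order $k^{1/6}$ for the worst-case loss of the $\bar\chi^2$ test.

The closest earlier work is Wei, Wainwright and Guntuboyina (2019). They characterized the separation of the likelihood ratio test for every convex cone, and the upper bound $\delta^{1/2}$ is theirs. They also showed that the test loses a factor $k^{1/2}$ on the product of a circular cone and a line. Their general lower bound for arbitrary tests is not sharp for the orthant, even when $G=I$, and they treated that case and the monotone cone by separate arguments. Han, Sen and Shen (2022) gave normal approximations to the power of the likelihood ratio test. For general sets of alternatives, Abdalla, Paouris and Vershynin (2026) study geometric bounds on the detection radius, and Theorem 2 of the preprint arXiv:2612.47594 compares the difficulty of testing with a second moment optimized over priors. To our knowledge, neither the cube-root bound nor the worst-case loss under sign constraints has been obtained before.

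Lower bounds in this literature are usually proved by constructing a prior (Ingster and Suslina, 2003). We work instead with the power function itself. Its Hessian is bounded in Hilbert–Schmidt norm, a fact used by Milbrodt and Strasser (1990) and Janssen (1995) to study local power. We turn this fact into a minimum principle, which shows that a good test can exist only if every alternative is an average of sparse alternatives of moderate length. Maurey's empirical method (Pisier, 1981) then bounds $\delta$.

### Structure of the paper

Section 2 describes the testing problem. Section 3 states the bounds and the example that attains them. Section 4 derives the worst-case efficiencies and gives conditions under which the $\bar\chi^2$ test loses little. Section 5 treats three applications and Section 6 concludes. All proofs are in the appendix.

### Notation

Let $\mathcal C_k=[0,\infty)^k$, let $1_k$ be the vector of ones and let $\|\cdot\|$ be the Euclidean norm. Throughout, $Z$ is a standard normal vector. We fix a level $\alpha\in(0,1/2)$ and a required power $1-\beta\in(\alpha,1)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

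## 2. Set up

Consider a model with a parameter of interest in $\mathcal C_k$ that equals zero under the null hypothesis. Let $U_T$ be the corresponding block of the score, premultiplied by the inverse negative Hessian and evaluated at the null estimate from $T$ observations. Under standard conditions and the local alternative $T^{-1/2}\gamma$, the vector $T^{1/2}U_T$ converges in distribution to $U\sim N(\gamma,G)$, where $G$ is positive definite and can be estimated consistently (see CLRY, Section 2).

With $Y=G^{-1/2}U$ and $X=G^{-1/2}$, the limit problem is

$$
Y\sim N(\mu,I),\qquad \mathsf H_0:\mu=0\quad\text{vs}\quad \mathsf H_1:\mu\in\mathcal K\setminus\{0\},\qquad \mathcal K=X\mathcal C_k. \tag{2.1}
$$

All our results concern (2.1). Unless $G$ is mentioned, $X$ may be any known matrix with $k$ nonzero columns. It need not be square or of full rank.

A test is a measurable function $\varphi(Y)$ with values in $[0,1]$. The separation of a level $\alpha$ test, and the optimal separation, are

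$$
\rho(\varphi)=\inf\{r>0: E_\mu\varphi\ge 1-\beta\ \text{ for all }\mu\in\mathcal K\text{ with }\|\mu\|^2\ge r\},\qquad \rho^*=\inf_{\varphi:\,E_0\varphi\le\alpha}\rho(\varphi).
$$

In the score problem $\|\mu\|^2=\gamma'G^{-1}\gamma$. For a given value of the original parameter this is proportional to $T$, so $\rho(\varphi)/\rho^*$ is a ratio of sample sizes.

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. The $\bar\chi^2$ statistic is $t_c(Y)=\|\Pi Y\|^2$. Define

$$
\delta=E\,t_c(Z),\qquad \delta_*=\frac{\delta}{\log(ek/\delta)}.
$$

The number $\delta$ is the statistical dimension of $\mathcal K$ (Amelunxen, Lotz, McCoy and Tropp, 2014) and can be computed by simulation under the null. Since $\mathcal K$ contains a ray and spans at most $k$ dimensions, $1/2\le\delta\le k$. Hence $\delta/\log(2ek)\le\delta_*\le\delta$.

The following lemma contains all that we need to know about an arbitrary test.

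**Lemma 2.1.** *The power function $g(\mu)=E\varphi(\mu+Z)$ of any test is smooth and 1-Lipschitz. For every $\mu$ and every orthogonal projection $P$ of rank $s$,*

$$
\operatorname{tr}\{P\nabla^2g(\mu)\}\le\sqrt s .
$$

*Moreover, $\rho^*\ge(1-\alpha-\beta)^2$.*

## 3. Joint testing

### 3.1. Existing tests and MinP score tests

Let $\varphi_c$ be the level $\alpha$ test that rejects for large $t_c$. The individual statistics are $t_i=U_i/\sqrt{G_{ii}}$. A joint $t$ statistic has the form $t_t=d'G^{-1}U$, where $d'G^{-1}d=1$ and $d$ may depend on $G$. Each $t_i$, and $t_t$, equals $b'Y$ for a unit vector $b$.

The MinP-s test of CLRY rejects when the smallest $p$-value of $t_1,\dots,t_k$ is at most its null $\alpha$ quantile. The MinP-st test adds the $p$-value of $t_t$ to the minimand. The MinP-sc test, denoted by $\varphi_{sc}$, adds that of $t_c$.

For $N\ge0$, let $\mathcal M_N$ be the class of level $\alpha$ tests that reject exactly when

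$$
t_c(Y)>c_0\qquad\text{or}\qquad b_j'Y>c_j\ \text{ for some }j\in\{1,\dots,N\}.
$$

The unit vectors $b_j$ and the thresholds $c_j$ may depend on $X$ in any way, and $c_0=\infty$ is allowed. Up to null sets, $\varphi_c\in\mathcal M_0$ and all the other tests above belong to $\mathcal M_N$ for some $N\le k+1$.

**Theorem 3.1.** *In problem (2.1) the following hold.*

*(i) For every $X$, $\rho(\varphi_c)\le C\sqrt\delta$. For every $G$,*
$$\rho(\varphi_{sc})\le C\{\sqrt{\delta\log(k+1)}+\log(k+1)\}.$$

*(ii) For every $X$, every $N\ge0$ and every $\varphi\in\mathcal M_N$,*
$$
\rho(\varphi)\ge \frac{c\,\sqrt{\delta_*}}{\log^{3/2}(N+3)} .
$$

*Remark 1.* The first bound in (i) is due to Wei et al. (2019). Together, (i) and (ii) show that the MinP-sc and $\bar\chi^2$ tests have the same separation up to powers of $\log k$, whatever the covariance matrix. This gives a precise form to the finding of CLRY that the two are competitive in joint testing. Part (ii) also shows that no choice of polynomially many contrasts, or of weights for their $p$-values, gains more than logarithmic factors.

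### 3.2. A bound for all tests

Our main result limits what any other test can achieve.

**Theorem 3.2.** *(i) In problem (2.1), for every $X$,*
$$
\rho^*\ge c\,\delta_*^{1/3}.
$$

*(ii) More generally, let $\mathcal K=\{X\gamma:\gamma\in\mathcal C_k,\ A\gamma=0\}\neq\{0\}$, where $A$ has rank $p$, and define $\rho^*$, $\delta$ and $\delta_*$ from this cone. Then*
$$
\rho^*\{(\rho^*)^2+p\}\ge c\,\delta_* .
$$

*Remark 2.* No lower bound that grows with $\delta$ alone holds for all convex cones. A circular cone of fixed angle has $\delta$ proportional to its dimension, yet a single $t$ test has bounded separation. Theorem 3.2 exploits the fact that sign constraints produce a cone with few generators.

*Remark 3.* Part (ii) covers any system of $k$ homogeneous linear inequalities on $k-p$ parameters whose matrix has full column rank. One takes the vector of slacks as $\gamma$. The cube-root bound thus persists as long as the number $p$ of excess inequalities is at most of order $\delta_*^{2/3}$.

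### 3.3. A MinP test that attains the bound

Let $n\ge2$, $a\ge1$ and $q\ge2$ be integers. Divide $k=naq$ coordinates into $n$ groups of size $aq$. Put $\iota=k^{-1/2}1_k$. Let $P_V$ be the orthogonal projection onto the $(n-1)$-dimensional space $V$ of vectors that are constant within groups and orthogonal to $\iota$. Consider

$$
G^{-1}=I+(aq-1)P_V+(q-1)\iota\iota'. \tag{3.1}
$$

Let $\varphi_2$ be the level $\alpha$ MinP test formed from two $p$-values. The first is that of the one-sided $t$ statistic $\iota'Y$. The second is that of $\|P_VY\|^2$, the ordinary $\chi^2_{n-1}$ score statistic for equality of the group totals of $\gamma$.

**Theorem 3.3.** *For the covariance matrix (3.1),*
$$
\delta\ge c\,na\log q,\qquad \delta_*\ge c\,na,\qquad \rho(\varphi_2)\le C(\sqrt n+a).
$$
*If $n=a^2$, then for all $a\ge2$ and $q\ge2$,*
$$
\rho(\varphi_2)\asymp\rho^*\asymp\delta_*^{1/3}\asymp a .
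$$
*If $n\ge a^2$ and the $p=n-1$ restrictions $P_V\gamma=0$ are imposed, the resulting cone satisfies $\rho^*\{(\rho^*)^2+p\}\asymp\delta_*$. Thus both parts of Theorem 3.2 are sharp up to constants.*

*Remark 4.* Because $\gamma\ge0$, no coordinate can exceed its group total. It is therefore enough to examine the $n$ totals, which is what $\varphi_2$ does. The $\bar\chi^2$ statistic also fits the noise within groups, and this inflates its null variance.

*Remark 5.* The $k$ individual $p$-values can be added to the minimand of $\varphi_2$. By the same proof, the bound on the separation then grows by a factor of at most $C\log k$. The resulting test can serve as the first step of the stepdown procedure of CLRY.

## 4. Efficiency

The three theorems determine the worst-case behaviour of the tests in Section 3.1. The suprema below are over all positive definite $k\times k$ matrices $G$.

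**Theorem 4.1.** *In problem (2.1), for every $k\ge2$, the following hold.*

*(i) The $\bar\chi^2$ test satisfies*
$$\sup_G\ \rho(\varphi_c)/\rho^*\asymp k^{1/6}.$$

*(ii) The MinP-sc test satisfies*
$$c\,k^{1/6}(\log k)^{-3/2}\le\sup_G\ \rho(\varphi_{sc})/\rho^*\le C\,k^{1/6}(\log k)^{1/2}.$$

*(iii) If $\varphi$ is the MinP-s test, a MinP-st test or a joint $t$ test, then $\sup_G\rho(\varphi)/\rho^*=\infty$.*

*Remark 6.* The $\bar\chi^2$ test is therefore not rate optimal under sign constraints. Its loss is nevertheless much smaller than the factor $k^{1/2}$ that can occur for general cones. Among the three MinP tests of CLRY, only MinP-sc has an efficiency guarantee that is uniform in $G$.

The next result shows that a large loss requires special structure. Let $R$ be the matrix of inner products of the columns of $X$ after scaling them to unit length. In the score problem, $R$ is the correlation matrix associated with $G^{-1}$. Let $\Lambda$ be its largest eigenvalue.

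**Proposition 1.** *In problem (2.1) the following hold.*

*(i) If all entries of $R$ are nonnegative, then $\rho^*\ge c\sqrt{\delta_*}$, and hence $\rho(\varphi_c)/\rho^*\le C\sqrt{\log(ek/\delta)}$.*

*(ii) For every $R$, $\rho^*\ge c\sqrt{k/\Lambda}$, and hence $\rho(\varphi_c)/\rho^*\le C\sqrt\Lambda$.*

*Remark 7.* In (3.1) with $q=2$ we have $\delta\asymp k$ and $\Lambda\le2a$. If also $n\ge a^2$, Proposition 1(ii) and Theorem 3.3 give $\rho^*\asymp\sqrt n$. Hence every order between $\delta^{1/3}$ and $\delta^{1/2}$ occurs as an optimal separation.

## 5. Applications

We consider the three models studied by CLRY. In the first, the results hold in finite samples. In the other two, they describe tests based on $U$ in the limit experiment obtained as $T\to\infty$ with $k$ fixed. We make no claim about the normal approximation when $k$ grows with $T$.

### 5.1. Linear models

Let $y=D\gamma+W\psi+\epsilon$, where $D$ and $W$ are fixed regressor matrices, $\gamma\in\mathcal C_k$, $\psi$ is unrestricted and $\epsilon\sim N(0,\sigma^2I_T)$ with $\sigma$ known. Assume that no column of $D$ lies in the range of $W$. Let the columns of $H$ be an orthonormal basis of the orthogonal complement of that range. Then $Y=H'y/\sigma$ satisfies (2.1) exactly, with $X=H'D/\sigma$. We allow $k>T$.

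Theorem 3.2 applies to every test based on $y$. Indeed, for each $\gamma$ we may choose $\psi$ so that $Ey$ is orthogonal to the range of $W$. The remaining component of $y$ is then independent noise, and any test becomes a randomized test based on $Y$. This lower bound holds a fortiori when $\sigma$ is unknown.

Here $R$ is the correlation matrix of the regressors after partialling out $W$. In (3.1) with $q=2$ and $n=a^2$ large, the regressors form groups of size of order $k^{1/3}$. Their correlation is close to $1/2$ within groups and close to $-1/(2n)$ between groups. This design produces the worst-case loss $k^{1/6}$. If the small negative correlations are replaced by zero, Proposition 1(i) bounds the loss by $C\sqrt{\log k}$.

### 5.2. ARCH models

For testing the absence of ARCH effects up to lag $k$, CLRY obtain $G=I_k$. Then $\delta=k/2$ and $\Lambda=1$, so $\rho(\varphi_c)\asymp\rho^*\asymp\sqrt k$. This agrees with the orthant result of Wei et al. (2019). By Theorem 3.1, the MinP-sc test loses a factor of at most $C\sqrt{\log(k+1)}$.

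### 5.3. Random coefficient models

Let $\gamma$ contain the variances of $k$ independent random coefficients on regressors $z=(z_1,\dots,z_k)'$. Suppose the regression error is independent of the regressors and its square has positive finite variance. For the Gaussian quasi-score, $G^{-1}$ is then proportional to the covariance matrix of $(z_1^2,\dots,z_k^2)'$.

If $z$ is centred normal with a nonsingular correlation matrix $\Sigma$, then $R_{ij}=\Sigma_{ij}^2\ge0$. Proposition 1(i) shows that, whatever $\Sigma$ is, the $\bar\chi^2$ test loses a factor of at most $C\sqrt{\log(ek/\delta)}$.

## 6. Conclusion

In the Gaussian problem with $k$ sign constraints and known covariance matrix, the optimal separation lies between constant multiples of $\delta_*^{1/3}$ and $\delta^{1/2}$, and both ends are attained. The $\bar\chi^2$ and MinP-sc tests always sit at the upper end, up to logarithmic factors. The worst-case price of the $\bar\chi^2$ test is a factor of exact order $k^{1/6}$ in sample size. Adding polynomially many $t$ statistics to a MinP test recovers at most logarithmic factors, whereas in the extremal grouped designs one $t$ statistic and one $\chi^2$ statistic attain the optimal order.

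## APPENDIX: PROOFS

We use the following known results.

- **Gaussian Poincaré and concentration inequalities.** For locally Lipschitz, square integrable $f$, $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$. For 1-Lipschitz $f$ and $x>0$, $\Pr\{f(Z)>Ef(Z)+\sqrt{2x}\}\le e^{-x}$.
- **The $\bar\chi^2$ law** (Silvapulle and Sen, 2005, Section 3.4). For a polyhedral cone, $t_c(Z)$ is distributed as $\chi^2_\nu$ with a random number $\nu\ge0$ of degrees of freedom.
- **Nazarov's inequality** (Nazarov, 2003; see Chernozhukov, Chetverikov and Kato, 2017). For unit vectors $b_1,\dots,b_N$, real numbers $c_j$ and $h\ge0$,
$$
\Pr(b_j'Z\le c_j\ \forall j)-\Pr(b_j'Z\le c_j-h\ \forall j)\le h(\sqrt{2\log N}+2). \tag{A.1}
$$

**Proof of Lemma 2.1.** Differentiating the normal density gives $\nabla g(\mu)=E\{\varphi(\mu+Z)Z\}$ and $\nabla^2g(\mu)=E\{\varphi(\mu+Z)(ZZ'-I)\}$. For a unit vector $u$, $|u'\nabla g|\le E|u'Z|\le1$. Since $\|PZ\|^2-s$ has mean zero and variance $2s$,
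$$
\operatorname{tr}(P\nabla^2g)=E\big[\{\varphi(\mu+Z)-\tfrac12\}(\|PZ\|^2-s)\big]\le\tfrac12\sqrt{2s}\le\sqrt s .
$$
Finally, a level $\alpha$ test has $g(\mu)\le\alpha+\|\mu\|$, which gives the bound on $\rho^*$. ∎

In Lemmas A.1 and A.2, let $\Gamma=\{\gamma\in\mathcal C_k:A\gamma=0\}$, where $A$ has rank $p\ge0$, and let $\mathcal K=X\Gamma\ne\{0\}$. This cone is polyhedral and hence closed. Call a point of $\mathcal K$ *$s$-sparse* if it equals $X\gamma$ for some $\gamma\in\Gamma$ with at most $s$ nonzero coordinates.

The first lemma is an application of Maurey's method. Related bounds for polytopes are given by Gordon, Litvak, Mendelson and Pajor (2007).

**Lemma A.1.** *Let $s$ and $m$ be positive integers. If every unit vector of $\mathcal K$ is a convex combination of $s$-sparse points of squared norm at most $m$, then $\delta_*\le80\,sm$.*

*Proof.* Let $d=\min(sm,k)$. For $S\subseteq\{1,\dots,k\}$, let $P_S$ be the orthogonal projection onto the span of the corresponding columns of $X$.

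Fix a unit vector $u\in\mathcal K$. By assumption $u=E\xi$ for a random $s$-sparse point $\xi$ with $\|\xi\|^2\le m$. The average $\bar\xi$ of $m$ independent copies satisfies $E\bar\xi=u$ and $E\|\bar\xi\|^2\le1+m/m=2$. It always lies in the span of $d$ columns of $X$. Hence, for every fixed $z$,
$$
z'u=E\,z'\bar\xi\le\sqrt2\max_{|S|=d}\|P_Sz\| .
$$
Since $\|\Pi z\|=\max\{z'u:u\in\mathcal K,\|u\|\le1\}$, it follows that $t_c(z)\le2\max_{|S|=d}\|P_Sz\|^2$.

Now $E\exp(\|P_SZ\|^2/4)\le2^{d/2}$. By Jensen's inequality,
$$
\delta\le8\log\Big\{\binom kd2^{d/2}\Big\}\le12\,d\log(ek/d).
$$
Put $x=\delta/d$ and $L=\log(ek/\delta)\ge1$. The last display says that $x\le12(L+\log x)$. Since $\log x\le x/24+2.2$, we get $x\le24L+53\le80L$. Thus $\delta_*=\delta/L\le80d$. ∎

**Lemma A.2 (minimum principle).** *Let $g$ be twice continuously differentiable and 1-Lipschitz. Let $s$ be a positive integer and let $B,r,\kappa>0$ satisfy $rB\le\kappa s$. Suppose that*

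*(a) $\operatorname{tr}(P\nabla^2g)\le B$ everywhere, for every orthogonal projection $P$ of rank $s$;*

*(b) $g(\mu)>g(0)+2\kappa$ for every $\mu\in\mathcal K$ with $\|\mu\|^2=r$.*

*Then $\delta_*\le160\,r(s+p)/\kappa^2$.*

*Proof.* By (b) and the Lipschitz property, $r>4\kappa^2$. Fix a unit vector $u\in\mathcal K$ and an arbitrary vector $f$. The set
$$
F=\{\mu\in\mathcal K:\ \|\mu\|^2\le r,\ f'\mu=\kappa f'u\}
$$
is compact and contains $\kappa u$. Let $\mu^\circ$ minimize $h(\mu)=g(\mu)-(B/s)\|\mu\|^2$ over $F$. Then
$$
g(\mu^\circ)\le h(\kappa u)+Br/s\le g(\kappa u)+\kappa\le g(0)+2\kappa .
$$
By (b), $\|\mu^\circ\|^2<r$.

We claim that $\mu^\circ$ is $(s+p)$-sparse. Write $\mu^\circ=X\gamma$ with $\gamma\in\Gamma$ having a support $S$ of minimal size. Then $X$ is injective on the space
$$
\mathcal N=\{v:\operatorname{supp}v\subseteq S,\ Av=0\}.
$$
Otherwise we could move $\gamma$ along $v$ or $-v$, for some nonzero $v\in\mathcal N$ with $Xv=0$, until a coordinate vanished, contrary to minimality.

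Suppose that $|S|\ge s+p+1$. Then $\{Xv:v\in\mathcal N,\ f'Xv=0\}$ has dimension at least $s$. Let $P$ project onto an $s$-dimensional subspace of it. Because $\gamma$ is positive on $S$ and $\|\mu^\circ\|^2<r$, all sufficiently small displacements of $\mu^\circ$ in this subspace remain in $F$. The second-order condition for a minimum gives $\operatorname{tr}\{P\nabla^2h(\mu^\circ)\}\ge0$. But (a) gives $\operatorname{tr}(P\nabla^2h)\le B-2B<0$. This contradiction proves the claim.

Let $\mathcal D$ be the set of $(s+p)$-sparse points of squared norm at most $r$. It is compact, being the intersection of a closed ball with a finite union of polyhedral cones. We have shown that for every $f$ some $\mu\in\mathcal D$ satisfies $f'\mu=f'(\kappa u)$. No hyperplane therefore strictly separates $\kappa u$ from $\mathcal D$, so $\kappa u$ lies in the convex hull of $\mathcal D$.

Since $u$ was arbitrary, Lemma A.1 applies with sparsity $s+p$ and $m=\lceil r/\kappa^2\rceil\le2r/\kappa^2$. ∎

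The next lemma collects properties of the $\bar\chi^2$ statistic. They are essentially known (McCoy and Tropp, 2014; Wei et al., 2019), and we include the short proofs.

**Lemma A.3.** *For any polyhedral cone $\mathcal K\neq\{0\}$ the following hold.*

*(a) For all $\mu$, $t_c(Z+\mu)\le t_c(Z)+2\mu'\Pi Z+\|\mu\|^2$.*

*(b) For all real $x$ and $h\ge0$, $\Pr\{x-h<t_c(Z)\le x\}\le8/\delta+h\sqrt{2/\delta}$.*

*(c) If $x\ge\log2$, $\mu\in\mathcal K$ and $\|\mu\|^2\ge C(\sqrt{\delta x}+x)$, then the $p$-value of $t_c(Z+\mu)$ is at most $e^{-x}$ with probability at least $1-\beta$.*

*Proof.* (a) By Moreau's decomposition, $t_c$ is the squared distance to the polar cone of $\mathcal K$, and this cone contains $Z-\Pi Z$. Hence $t_c(Z+\mu)\le\|\Pi Z+\mu\|^2$.

(b) Since $\nabla t_c=2\Pi$, the Poincaré inequality gives $\operatorname{Var}t_c(Z)\le4\delta$. The mixture representation gives $E\nu=\delta$ and $\operatorname{Var}t_c(Z)=\operatorname{Var}\nu+2\delta$. Thus $\operatorname{Var}\nu\le2\delta$ and $\Pr(\nu<\delta/2)\le8/\delta$. We may assume $\delta>8$. By Stirling's formula, the $\chi^2_j$ density is at most $\{4\pi(j-2)\}^{-1/2}\le j^{-1/2}$ for $j\ge3$. Conditioning on $\nu$ proves (b).

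(c) The function $\sqrt{t_c}$ is 1-Lipschitz and has null mean at most $\sqrt\delta$. So the $p$-value is at most $e^{-x}$ whenever $t_c>(\sqrt\delta+\sqrt{2x})^2$.

Next, $t_c(y)=\max_{v\in\mathcal K}(2y'v-\|v\|^2)$. Taking $v=\Pi Z+\mu$ and using $Z'\Pi Z=\|\Pi Z\|^2$ gives
$$
t_c(Z+\mu)\ge t_c(Z)+2\mu'Z+\|\mu\|^2 .
$$
By Chebyshev's inequality, the right side is at least $\delta+\|\mu\|^2-2\beta^{-1/2}(\sqrt\delta+\|\mu\|)$ with probability at least $1-\beta$. This exceeds $(\sqrt\delta+\sqrt{2x})^2$ when $C$ is large enough. ∎

**Proof of Theorem 3.1.** (i) For $\varphi_c$, apply Lemma A.3(c) with $x=\log(1/\alpha)$ and use $\delta\ge1/2$. For $\varphi_{sc}$, Bonferroni's inequality shows that the critical value for the smallest $p$-value is at least $\alpha/(k+1)$. Apply the lemma with $x=\log\{(k+1)/\alpha\}$.

(ii) Put $\lambda=\log(N+3)>1$ and $r=\{\delta_*/(400\lambda)\}^{1/2}$. If $r<1$ or $\delta<16/(1-\alpha-\beta)$, the claim follows from the last assertion of Lemma 2.1. Assume that neither holds. Then $1\le r\le\sqrt\delta$.

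Write $E\Pi Z=\|E\Pi Z\|\,b_0$ with $b_0$ a unit vector, and note that $\|E\Pi Z\|\le\sqrt\delta$. Define
$$
g(\mu)=\lambda^{-1}\log\sum_{j=0}^N\exp(\lambda b_j'\mu).
$$
This function is 1-Lipschitz, with $g(0)\le1$ and $g(\mu)\ge\max_jb_j'\mu$. Its Hessian is $\lambda$ times the covariance matrix of a distribution on unit vectors. Hence condition (a) of Lemma A.2 holds with $B=\lambda$, for every $s$.

Take $\kappa=1$, $p=0$ and $s=\lceil r\lambda\rceil\le2r\lambda$. Then $160rs\le320r^2\lambda<\delta_*$, so condition (b) must fail. There is therefore $\mu_1\in\mathcal K$ with
$$
\|\mu_1\|^2=r,\qquad \max_{0\le j\le N}b_j'\mu_1\le3 .
$$

Let $\mu=\eta\lambda^{-1/2}\mu_1$, where $\eta\in(0,1)$ is chosen below. If $\varphi$ accepts at $Z$ and rejects at $Z+\mu$, then a linear statistic or $t_c$ has crossed its threshold. By (A.1), the first possibility has probability at most $11\eta$. It does not arise when $N=0$.

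For the second possibility, let $\Delta=2\mu'\Pi Z+\|\mu\|^2$. The variable $\mu'\Pi Z$ has mean at most $3\eta\sqrt\delta$, and by the Poincaré inequality its variance is at most $\|\mu\|^2$. Thus
$$
E\max(\Delta,0)\le6\eta\sqrt\delta+2\eta\sqrt r+\eta^2r\le9\eta\sqrt\delta .
$$
By Markov's inequality and Lemma A.3(a) and (b) with $h=\sqrt{\eta\delta}$,
$$
\Pr\{t_c(Z)\le c_0<t_c(Z+\mu)\}\le9\sqrt\eta+8/\delta+\sqrt{2\eta}.
$$
Altogether $E_\mu\varphi\le\alpha+22\sqrt\eta+8/\delta$. This is less than $1-\beta$ for a sufficiently small $\eta$ depending only on $\alpha$ and $\beta$. Hence
$$
\rho(\varphi)\ge\|\mu\|^2=\frac{\eta^2\sqrt{\delta_*}}{20\,\lambda^{3/2}} .\qquad∎
$$

**Proof of Theorem 3.2.** Let $\varphi$ be a level $\alpha$ test with finite separation, let $g$ be its power function and let $r>\rho(\varphi)$. Put
$$
\kappa=(1-\alpha-\beta)/3,\qquad s=\lceil r^2/\kappa^2\rceil,\qquad B=\sqrt s .
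$$
Then $rB\le\kappa s$. By Lemma 2.1, $g$ is 1-Lipschitz and satisfies condition (a) of Lemma A.2. Condition (b) holds because $g(\mu)\ge1-\beta\ge g(0)+3\kappa$ whenever $\mu\in\mathcal K$ and $\|\mu\|^2=r$.

The same inequality and the Lipschitz property give $r\ge9\kappa^2$, so $s\le Cr^2$. Lemma A.2 now yields $\delta_*\le Cr(r^2+p)$. Taking the infimum over $r$ and $\varphi$ proves (ii). Part (i) is the case $p=0$. ∎

**Proof of Theorem 3.3.** Here $X=I+(\sqrt{aq}-1)P_V+(\sqrt q-1)\iota\iota'$. Let $\mu=X\gamma$ with $\gamma\in\mathcal C_k$. Then $P_V\mu=\sqrt{aq}\,P_V\gamma$ and $\iota'\mu=\sqrt q\,\iota'\gamma\ge0$. The components of $\mu$ and $\gamma$ orthogonal to $V$ and $\iota$ agree.

Let $\Gamma_1,\dots,\Gamma_n$ be the group totals of $\gamma$. Since $\gamma\ge0$,
$$
\|\gamma\|^2\le\sum_{l=1}^n\Gamma_l^2=aq\{\|P_V\gamma\|^2+(\iota'\gamma)^2\}=\|P_V\mu\|^2+a(\iota'\mu)^2 .
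$$
Therefore
$$
\|\mu\|^2\le\|\gamma\|^2+\|P_V\mu\|^2+(\iota'\mu)^2\le2\|P_V\mu\|^2+2a(\iota'\mu)^2. \tag{A.2}
$$

The test $\varphi_2$ rejects whenever either $p$-value is at most $\alpha/2$. Apply Lemma A.3(c) to the subspace $V$ and to the ray generated by $\iota$. It shows that the power is at least $1-\beta$ if $\|P_V\mu\|^2\ge C\sqrt n$ or $(\iota'\mu)^2\ge C$. By (A.2), one of these holds once $\|\mu\|^2\ge2C(\sqrt n+a)$. This proves the bound on $\rho(\varphi_2)$.

To bound $\delta$, split each group into $a$ cells of $q$ coordinates. Let $\hat\gamma$ equal one at the largest coordinate of $Z$ in each cell and zero elsewhere. All its group totals equal $a$. Hence $P_V\hat\gamma=0$, and $\iota'\hat\gamma=\sqrt{na/q}$ is not random. It follows that
$$
\|X\hat\gamma\|^2=na+(q-1)na/q\le2na,\qquad E\,Z'X\hat\gamma=na\,m_q,
$$
where $m_q\ge c\sqrt{\log q}$ is the expected maximum of $q$ independent standard normal variables. Since $Z'X\hat\gamma\le\|\Pi Z\|\,\|X\hat\gamma\|$, we obtain
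$$
\delta\ge na\,m_q^2/2\ge c\,na\log q .
$$
This also gives $\log(ek/\delta)\le C\log q$, so $\delta_*\ge c\,na$.

If $n=a^2$, Theorem 3.2(i) gives $c\,\delta_*^{1/3}\le\rho^*\le\rho(\varphi_2)\le Ca$. Since $\delta_*\ge ca^3$, all these quantities have order $a$.

Finally, impose $P_V\gamma=0$. The vector $\hat\gamma$ is still feasible, so $\delta_*\ge c\,na$ remains true. By (A.2), the test based on $\iota'Y$ alone shows that $\rho^*\le Ca$. For $n\ge a^2$ this gives $\rho^*\{(\rho^*)^2+p\}\le Cna\le C\delta_*$. The reverse inequality is Theorem 3.2(ii). ∎

**Proof of Theorem 4.1.** Put $x=\delta/k\in(0,1]$. Then
$$
\sqrt\delta/\delta_*^{1/3}=k^{1/6}\{x\log^2(e/x)\}^{1/6}\le Ck^{1/6}.
$$
The upper bounds in (i) and (ii) follow from Theorems 3.1(i) and 3.2(i), together with $\rho^*\ge c$.

For the lower bounds we may assume $k\ge4$, because the ratios are always at least one. Take
$$
q=2,\qquad a=\lfloor(k/2)^{1/3}\rfloor,\qquad n=\lfloor k/(2a)\rfloor\ge2 .
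$$
Let $G$ be block diagonal, with (3.1) on the first $2na\ge k/2$ coordinates and the identity on the remaining ones, of which there are fewer than $2a$. Enlarge $V$ to include these remaining coordinates and extend $\iota$ by zeros. Then (A.2) still holds, so $\rho^*\le C(\sqrt{n+2a}+a)\le Ck^{1/3}$.

The cone contains that of Theorem 3.3, so $\delta\ge ck$ and $\delta_*\ge ck$. Theorem 3.1(ii) gives $\rho(\varphi_c)\ge c\sqrt k$ and $\rho(\varphi_{sc})\ge c\sqrt k(\log k)^{-3/2}$. This proves (i) and (ii).

For (iii), take a unit vector $v$ orthogonal to $1_k$ and let $G^{-1/2}=I+(M-1)vv'$ with $M>1$. Then $G_{ii}\ge1-v_i^2\ge1/k$. Write $t_t=b'Y$ with $\|b\|=1$. Replacing $v$ by $-v$ leaves $G$ unchanged, so we may assume $b'v\le0$.

The vector $\gamma=M^{-1/2}(v+1_k)$ is nonnegative, and $\mu=M^{1/2}v+M^{-1/2}1_k$ has $\|\mu\|^2\ge M$. Yet the means of $t_1,\dots,t_k$ and $t_t$ are all at most $2\sqrt{k/M}$. By (A.1), each of the three tests has power less than $1-\beta$ at $\mu$ when $M$ is large. Its separation is then at least $M$, whereas $\rho^*\le C\sqrt k$. Let $M\to\infty$. ∎

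**Proof of Proposition 1.** We use a sparse prior in the manner of Baraud (2002) and Ingster and Suslina (2003), with weights adapted to $R$. Let $v_1,\dots,v_k$ be the normalized columns of $X$. Let the probability vector $w$ minimize $\sum_{i,j}w_iw_j(e^{R_{ij}}-1)$, and call the minimum $\tau$. We first show that
$$
\rho^*\ge c\,\tau^{-1/2}. \tag{A.3}
$$

The first-order conditions give $\sum_jw_je^{R_{ij}}=1+\tau$ whenever $w_i>0$. Put $m=\sum_jw_jv_j$ and $Q=\sum_jw_jv_jv_j'$. All entrywise powers of $R$ are positive semidefinite. Expanding the exponential therefore gives
$$
\tau\ge\|m\|^2+\tfrac12\operatorname{tr}Q^2>0,\qquad\text{and hence}\qquad m'Qm\le\sqrt2\,\tau^{3/2}.
$$

Fix a small $\eta\in(0,1)$ and let $s=\lfloor\eta\tau^{-1/2}\rfloor$. If $s=0$, then (A.3) follows from Lemma 2.1. Otherwise let $\mu\in\mathcal K$ be the sum of $s$ independent draws from $v_1,\dots,v_k$ with probabilities $w$. Define
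$$
f(\mu)=\sum_jw_j(e^{v_j'\mu}-1).
$$
Then $Ef(\mu)=(1+\tau)^s-1\le2s\tau$. Also $f(\mu)\ge m'\mu$, and $m'\mu$ has nonnegative mean and variance at most $s\,m'Qm$. Consequently,
$$
s\,E\max\{f(\mu),0\}\le2s^2\tau+(\sqrt2\,s^3\tau^{3/2})^{1/2}\le4\eta^{3/2}.
$$

The variable $\|\mu\|^2-s$ is the sum of the inner products over ordered pairs of distinct draws. It has nonnegative mean and variance at most $4s^3m'Qm+2s^2\operatorname{tr}Q^2\le10\eta^2$. By the Markov and Chebyshev inequalities, the event
$$
\mathcal E=\{sf(\mu)\le\eta,\ \|\mu\|^2\ge s/2\}
$$
has probability at least $1-44\sqrt\eta$.

Use the law of $\mu$ given $\mathcal E$ as a prior. The null second moment of its likelihood ratio is the expectation of $e^{\mu'\tilde\mu}$ over two independent draws from the prior. Dropping the restriction on $\tilde\mu$, we see that this is at most
$$
\Pr(\mathcal E)^{-2}\,E\big[\mathbb 1_{\mathcal E}\{1+f(\mu)\}^s\big]\le e^\eta/\Pr(\mathcal E).
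$$
By the Cauchy–Schwarz inequality, any level $\alpha$ test has average power at most $\alpha+\{e^\eta/\Pr(\mathcal E)-1\}^{1/2}$. This is less than $1-\beta$ for small $\eta$. Hence $\rho^*\ge s/2$, which proves (A.3).

(i) Let $\tau_0\in(0,1]$ be the minimum of $w'Rw$ over probability vectors. Since $e^x-1\le2x$ on $[0,1]$, we have $\tau\le2\tau_0$. A unit vector $\sum_j\gamma_jv_j$ with $\gamma\ge0$ satisfies $(\sum_j\gamma_j)^2\le1/\tau_0$. It is thus a convex combination of 1-sparse points of squared norm at most $1/\tau_0$. Lemma A.1 gives $\delta_*\le160/\tau_0\le320/\tau$, and (A.3) gives $\rho^*\ge c\sqrt{\delta_*}$.

(ii) Use uniform weights and the inequality $e^x-1\le x+x^2$ on $[-1,1]$. This gives $\tau\le k^{-2}(1_k'R1_k+\operatorname{tr}R^2)\le2\Lambda/k$, so $\rho^*\ge c\sqrt{k/\Lambda}$.

In both parts, the bound on $\rho(\varphi_c)/\rho^*$ follows from Theorem 3.1(i) and $\delta\le k$. ∎
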